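# A SUBQUADRATIC ALGORITHM FOR GLOBAL 1-DIMENSIONAL $L^1pTV$ MINIMIZATION, FOR $0<p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a global minimizer of the discrete one-dimensional $L^1pTV$ functional can be found in truly subquadratic time. For each fixed $0<p<1$, our deterministic algorithm accepts any real signal of length $m+1$ and any $\lambda>0$, with free or fixed boundary conditions. It uses $O(m^{1.962})$ operations, where real arithmetic and fixed powers have unit cost. For these $p$, hyperplane traversal guarantees only local minimizers, and dynamic programming takes quadratic time. Our gain comes from the integrality of effective cluster sizes and from the varying curvature of $z^p$. We also reduce batches of $(\min,+)$-convolution problems with bounded integer entries to a single $L^1pTV$ problem. This gives an obstacle to near-linear time that does not arise for $p=1$.

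## 1. Introduction

In this paper, we study the cost of finding a global minimizer of

$$G_p(u)=\sum_{i=0}^{m-1}|u_{i+1}-u_i|^p+\lambda\sum_{i=0}^{m}|f_i-u_i|,\qquad u\in\mathbb R^{m+1}.\tag{1}$$

The data $f\in\mathbb R^{m+1}$ and the parameter $\lambda>0$ are arbitrary, and $0<p<1$ is fixed. The boundary is either free or fixed ($u_0=f_0$, $u_m=f_m$). Arithmetic operations, comparisons and evaluations of fixed real powers have unit cost. Constants may depend on $p$, and $\tilde O$ hides powers of $\log m$.

Our main result, Theorem 4.1, is that $\tilde O(m^{2-1/26})$ operations suffice. Our second result, Theorem 6.1, shows that a near-linear algorithm would have strong consequences for $(\min,+)$-convolution. It also shows that, if the fidelity terms may carry integer weights, the problem is at least as hard as the decision form of that convolution.

The difficulty lies in placing a single jump. One must choose its position and the levels on its two sides, and these three choices interact in pairs. Monotonicity eliminates one choice and leaves a table of quadratic size. We prove that few entries of this table can be nearly optimal. Along a rectangle of nearly optimal entries, the unknown parts of the cost cancel, and what remains is an integer times the curvature of the conjugate of $z^p$. Since this curvature varies, few rectangles can give the same remainder.

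Moon and Asaki [13] introduced the hyperplane traversal algorithm for (1). When $p=1$ it finds global minimizers for all $\lambda$, and their experiments suggest linear running time. When $p<1$ they claim only local minimizers. The functional combines the $L^1$ fidelity studied by Chan and Esedoḡlu [3] with the nonconvex penalty proposed by Chartrand [4].

For $p=1$ and one value of $\lambda$, Kolmogorov, Pock and Rolínek [10] obtain time $O(m\log\log m)$. Weinmann, Storath and Demaret [17] solve the limiting case $p=0$ in quadratic time. For $0<p<1$, it is known that one may restrict $u$ to the data values [13, 14]; see [16] for the use of this restriction in dynamic programming. With monotone matrix searching [1, 9], this gives time $\tilde O(Km)$ for data with $K$ distinct values. For general real data this is $\tilde O(m^2)$, and we know of no better published bound.

We borrow three further ideas. Reducing a dynamic program to static subproblems follows Künnemann, Paturi and Schneider [12]. Counting rectangles goes back to Kővári, Sós and Turán [11]. The principle that a relation without additive structure has few solutions on a grid comes from Elekes and Rónyai [8], and was studied alongside algebraic versions of 3SUM in [2].

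Section 2 collects properties of (1), and Section 3 gives a preliminary quadratic algorithm. Section 4 proves the main theorem, and Section 5 applies it to all $\lambda$. Section 6 gives the reduction from convolution, and Section 7 concludes.

## 2. Properties of the discrete $L^1pTV$ function

We work with the *energy* $G_p/\lambda$, in which a jump of size $z$ costs $\phi(z)=z^p/\lambda$. Note that $\phi''<0<\phi'''$ on $(0,\infty)$. Concavity gives

$$\phi(z)+\phi(z')-\phi(z+z')\ge(2-2^p)\,\phi(\min\{z,z'\}).\tag{2}$$

Minimizers exist by continuity and coercivity. A *cluster* of $u$ is a maximal run of equal entries.

**Lemma 2.1.** *Every cluster of a nonconstant minimizer contains an index $i$ with $u_i=f_i$.*

*Proof.* Otherwise the energy is a strictly concave function of a small shift of that cluster. □

**Lemma 2.2.** *Put $\bar\sigma=(m+1)/(2-2^p)$. If the boundary is free, or if a minimizer has at least two jumps, then each of its jumps $z$ satisfies $\phi'(z)\le\bar\sigma$.*

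*Proof.* With a free boundary, shifting everything on one side of the jump shows that $\phi'(z)\le m+1$. If there are at least two jumps, let $z$ be the smallest. Take a cluster between it and an adjacent jump, and translate that cluster by $z$ to close the jump. By (2), optimality gives $(2-2^p)\phi(z)\le(m+1)z$. Finally, $\phi'(z)\le\phi(z)/z$. □

We call an index $t$ a *time* when it denotes a jump between $t$ and $t+1$. Put

$$F_t(w)=\sum_{i\le t}|w-f_i|.$$

We write $F_t'$ for the right derivative. It is an integer: the effective cluster size, in the sense of [13], of the indices $0,\dots,t$ placed at level $w$. After building a range tree, we can evaluate $F_t$ and $F_t'$ in time $\tilde O(1)$.

**Lemma 2.3.** *Let $T$ be an interval of times, and suppose at most $k$ of the values $f_i$, $i\in T$, lie in $(x,y)$. In time $O(|T|)$ one can find at most $k+1$ times such that, whenever $x\le a<v\le y$, one of them minimizes $F_t(a)-F_t(v)$ over $T$.*

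*Proof.* Cut $T$ just before each of these indices. Within one part, the functions $F_t$ differ on $[x,y]$ by affine functions. Choose from each part the time with the largest slope. □

**Lemma 2.4.** *Let $A$ be a function on a finite set of reals, and let $v<v'$ exceed all of them. If $a$ minimizes $A(a)+\phi(v-a)$ and $a'$ minimizes $A(a')+\phi(v'-a')$, then $a\ge a'$.*

*Proof.* If $a<a'$, strict concavity gives $\phi(v-a')+\phi(v'-a)<\phi(v-a)+\phi(v'-a')$, a contradiction. □

Solving for the middle value of $v$ and recursing therefore finds all these minima in near-linear time. The same holds for $\min_a\{A(a)+\phi(|v-a|)\}$ without an order assumption. Indeed, a balanced binary tree on the values separates each pair $a\ne v$ at exactly one node.

Finally, for $\sigma>0$ let $g(\sigma)=\max_{z\ge0}\{\phi(z)-\sigma z\}$, a positive multiple of $\sigma^{-p/(1-p)}$. Then

$$\phi(z)\le\sigma z+g(\sigma),\tag{3}$$

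with equality when $\sigma=\phi'(z)$, in which case $g'(\sigma)=-z$. Also

$$g''>0,\qquad g'''(\sigma)=-\frac{2-p}{1-p}\,\frac{g''(\sigma)}{\sigma}.\tag{4}$$

## 3. Preliminary algorithm for discrete $L^1pTV$

A *link* is a triple of indices $i\le t<j$, with cost

$$F_t(f_i)-F_t(f_j)+\phi(|f_j-f_i|).$$

A *chain* $i_0\le t_1<i_1\le\dots\le t_q<i_q$ describes the signal with levels $f_{i_0},\dots,f_{i_q}$ that changes level at the times $t_1,\dots,t_q$. Its energy is the sum of its link costs plus $F_m(f_{i_q})$. For a fixed boundary we require $i_0=0$ and $i_q=m$.

By Lemma 2.1, some minimizer is described by a chain; if it is constant and the boundary is free, take a median. For a fixed boundary we check signals with at most one jump separately, in time $O(m)$. So by Lemma 2.2 we may assume that every jump of the minimizer satisfies $\phi'(z)\le\bar\sigma$.

We keep the cost $A_j$ of the best chain found so far that ends at $j$. Initially $A_j=0$ if a chain may start at $j$, and $A_j=\infty$ otherwise. To *relax* a link is to lower $A_j$ to $A_i$ plus the link cost, if that is smaller, and to record the link.

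> **Algorithm 3.1.** For $t=0,\dots,m-1$, relax all links with time $t$, using Lemma 2.4. Return the best chain.

This takes time $\tilde O(m^2)$. To do better, we relax many links together.

**Definition 3.1.** A *jump problem* consists of an interval $T$ of times, a set of data values called *sources*, with weights $A(a)$, and a set of data values called *targets*. A *triple* $(a,t,v)$ consists of a source, a time in $T$ and a target $v>a$. Its cost and its *slope* are

$$A(a)+F_t(a)-F_t(v)+\phi(v-a)\qquad\text{and}\qquad\sigma=\phi'(v-a).$$

A triple is *optimal* if it has least cost among the triples with its target. It is *admissible* if $\sigma\le\bar\sigma$. A *cover* is a list of pairs $(a,t)$ and $(t,v)$ with the following property: every target that has an admissible optimal triple has an optimal triple containing a listed pair.

Downward jumps are treated by replacing $f$ with $-f$. When several indices give the same source, we keep the least weight, and we omit sources of infinite weight.

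## 4. Global minimizers for a fixed $\lambda$

**Theorem 4.1.** *Fix $0<p<1$. For any real data, any $\lambda>0$ and either boundary condition, Algorithm 4.1 below finds a global minimizer of (1) deterministically in $\tilde O(m^{2-1/26})$ operations.*

We may assume that $m$ is large. Put

$$\nu=\lceil(m+1)^{1/26}\rceil,\qquad n=\nu^{26},\qquad \ell=\nu^{25},\qquad b=\nu^{13},\qquad\kappa=\nu^{12}.$$

Thus $n=O(m)$, $b^2=n$ and $b\kappa=\ell=n/\nu$. Our aim is time $\tilde O(n\ell)$. We will reduce jump problems to small problems of the following kind.

**Definition 4.1.** A *cell* has sets $I$ and $J$ of at most $\kappa$ reals each, with $\max I<\min J$, a set of $O(\kappa)$ times, and costs

$$c(a,t,v)=A(a)+\alpha_ta-\beta_tv+C_t+\phi(v-a),\qquad a\in I,\ v\in J.$$

We require that:

- $\alpha_t$ and $\beta_t$ are integers, and the numbers $x_t=\beta_t-\alpha_t$ are distinct;
- all slopes $\sigma=\phi'(v-a)$ lie in an interval $[S,\,S+(S+b)/\kappa]$ with $0<S\le\bar\sigma$;
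- there are integer labels $\hat s(a)$ and $\hat r(v)$, each family lying in an interval of length $O(\kappa)$.

A triple is *good* if it minimizes $c$ for its target and

$$|\sigma-\alpha_t-\hat s(a)|\le\nu,\qquad|\sigma-\beta_t-\hat r(v)|\le\nu.\tag{5}$$

The theorem rests on four lemmas, proved in the subsections below.

**Lemma 4.1.** *Given a jump problem and $P$ pairs, one can find in time $\tilde O(P+n^{3/2})$:*

1. *for each listed $(t,v)$, the best triple containing it;*
2. *for each target, the best triple containing a listed $(a,t)$. Here the weight of $a$ may depend on the pair.*

**Lemma 4.2.** *Let $\ell\le k=O(n)$, and consider a jump problem in which every source is below every target. Suppose at most $k$ values $f_i$, $i\in T$, lie strictly between the least source and the greatest target. Suppose also that the sources or the targets number at most $k+2$. Then a cover can be found in time $\tilde O(k\ell)$.*

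**Lemma 4.3.** *Given a cell, one can list pairs in time $\tilde O(\kappa^2/\nu)$ so that every target with a good triple has a minimizing triple containing a listed pair.*

**Lemma 4.4.** *Let $b<S\le\bar\sigma$ and $\Sigma=[S-4S/\kappa,\,S+4S/\kappa]$. Take $O(\kappa)$ times with integers $\alpha_t,\beta_t$. Assume that the $x_t=\beta_t-\alpha_t$ are distinct, and that no value of $\alpha_t$ or of $\beta_t$ occurs more than $\nu$ times. Let $X$ and $Y$ be any functions and $C_t$ any reals.*

*Let $\mathcal E$ be a set of pairs $(t,\rho)$, with the $\rho$ multiples of $\nu$ in an interval of length $O(\kappa)$, such that $\rho+\beta_t\in\Sigma$ and*

$$|X(\rho+x_t)+Y(\rho)+C_t+g(\rho+\beta_t)|=O(\nu^2g''(S)).\tag{6}$$

*If, on $\mathcal E$, $\rho$ takes at most $K$ values and $\rho+x_t$ takes at most $7\nu K$ values, then $|\mathcal E|=\tilde O(K\kappa/\nu)$.*

Cut the indices into *leaves* of length $\ell$, and build a complete binary tree on the leaves, padding with empty leaves if needed. Each node $T$ is an interval of indices. A node other than the root has a jump problem with times $T$:

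- for a right child, the sources come from its sibling and the targets from all indices after $T$;
- for a left child, the sources come from all indices before $T$ and the targets from its sibling.

> **Algorithm 4.1.** For each leaf $B$, from left to right:
>
> 1. For each nonroot node whose first leaf is $B$, and for both directions of jump, find a cover of its jump problem. Evaluate the cover by Lemma 4.1 and relax the resulting links.
> 2. Relax the links with $i$ before $B$ and $t,j\in B$, by Lemma 4.1(1).
> 3. Relax the links with $i,t,j\in B$, as in Algorithm 3.1.
> 4. Relax the links with $i,t\in B$ and $j$ after $B$, by Lemma 4.1(2).
>
> Return the best chain.

*Proof of Theorem 4.1.* Each $A_i$ is final before it is used, and each finite $A_i$ is the cost of a chain. Consider a link $(i,t,j)$ of an optimal chain. Assume inductively that $A_i$ equals the cost of the preceding links.

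If the leaf containing $t$ also contains $i$ or $j$, the link is relaxed in steps 2–4. Otherwise let $T$ be the largest node that contains $t$ but neither $i$ nor $j$. Its sibling contains $i$ or $j$, so the link gives an admissible triple in the jump problem of $T$. This triple is optimal, since a cheaper one would improve the whole chain. Hence $A_j$ receives the correct value in step 1. This proves correctness.

Steps 2–4 cost $\tilde O(\ell^2)$ per leaf, and so $\tilde O(n\ell)$ in total.

For step 1, take a node of nominal length $M$. Form a multiset of at most $2M$ numbers from the data indexed by the node and by its sibling. Split the real line recursively at medians of this multiset. An interval $[x,y]$ at depth $d$ has at most $k=2M/2^d$ of these numbers in its interior.

When $[x,y]$ is split at $c$, apply Lemma 4.2 to the sources in $[x,c)$ and the targets in $(c,y]$. Every other pair $a<v$ in $[x,y]$ lies in $[x,c]$ or in $[c,y]$. Stop when $k=\ell$. In a final interval, pair the at most $k+2$ points coming from the sibling with the times given by Lemma 2.3.

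The union of these lists is a cover. Each depth costs $\tilde O(M\ell)$, and so does the evaluation. Summing over the nodes gives $\tilde O(n\ell)$. □

### 4.1. Proof of Lemma 4.1

Use a balanced binary tree on the sorted data values. At each node we treat the sources in the lower half and the targets in the upper half. Cut $T$ into at most $b$ blocks of at most $b$ times.

Fix a block, beginning after time $\tau$, and a node that contains $q$ of the data indexed by this block. These data cut the sources and targets of the node into $O(q+1)$ *pieces*. On each piece, $F_t-F_\tau$ is affine for every $t$ in the block.

We will spend near-linear time in the size of the node once per block. In addition, we spend $\tilde O(P'+q)$ for each time that has $P'\ge1$ listed pairs at the node. On one level of the tree the numbers $q$ sum to at most $b$. So the total is $\tilde O(P+nb)$, as required.

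*Part 1.* For a piece of sources, consider the lower convex hull of the points

$$\big(a,\ A(a)+F_\tau(a)+\phi(v-a)\big).$$

As $v$ decreases, every second divided difference decreases, because $\phi'''>0$. Thus the hull only loses vertices. For three consecutive vertices, binary search finds the target at which the middle one ceases to be a vertex. A priority queue and a persistent search tree [6] then record the hulls for all targets, in time near-linear in the size of the piece.

The best source in the piece for a given $(t,v)$ is now found by a tangent search in time $\tilde O(1)$. At a fixed time, the best piece is monotone in $v$ by Lemma 2.4. Recursion on the middle listed target therefore uses $\tilde O(P'+q)$ searches.

*Part 2.* At a fixed time, any two listed functions $v\mapsto A(a)+F_t(a)+\phi(v-a)$ have a monotone difference. So their lower envelope has at most $P'$ intervals. Give each piece of targets the functions whose intervals meet it. This makes $O(P'+q)$ assignments.

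After dropping the common term $-F_\tau(v)$, the costs assigned to a piece during the block have the form $C-\beta v+\phi(v-a)$. The difference of two such functions is convex or concave, since $\phi''$ is monotone. It changes sign at most twice, and the changes can be located among the targets by binary search. Their lower envelope therefore has linear complexity and is found by merging in near-linear time [15]. □

### 4.2. Proof of Lemma 4.2

Subtract $F_{\min T-1}$ from every $F_t$. This changes the weights and adds a term depending only on the target. From now on, "data" means the $f_i$ with $i\in T$. Put $F_*=F_{\max T}$, and call a side with at most $k+2$ points the *short side*. By Lemma 2.3, choose at most $k+1$ *representative* times that suffice for all sources and targets.

**Step 1: labels.** To an optimal triple attach the numbers

$$s=\sigma+F_*'(a)-F_t'(a),\qquad r=\sigma-F_t'(v).$$

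For an admissible triple, both lie in $[-n,\bar\sigma+n]$. Call the $O(\ell)$ multiples of $\nu$ in $[-n,\bar\sigma+n+\nu]$ *thresholds*.

For every source $a'$ we have $\phi(v-a')\le\phi(v-a)-\sigma(a'-a)$. So $a$ minimizes $A(a')+F_t(a')-\sigma a'$. Since $F_*-F_t$ is convex, $a$ also minimizes $A(a')+F_*(a')-sa'$.

For each threshold $s_0$, *mark* one minimizer of $A(a')+F_*(a')-s_0a'$. A source above that minimizer can only have $s\ge s_0$, and a source below it can only have $s\le s_0$.

Next let $W(v)$ be the optimal cost at the target $v$. The cost of a triple is concave in its target, so $W(v')\le W(v)+r(v'-v)$ for every target $v'$. Hence $r\ge r'$ for any optimal triples with targets $v<v'$.

For each threshold, use binary search among the targets to find where $r$ passes it. Mark the at most two targets adjacent to that place. All the searches together take $O(\log n)$ rounds. Each round computes optimal triples for $O(\ell)$ targets, using Lemma 4.1(1) and the representative times. Also mark the greatest target.

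Pair every marked point with every representative time. This takes care of all triples with a marked point. The total cost so far is $\tilde O(k\ell)$.

The positions of the marks give each unmarked point a threshold as a label. The source labels $\bar s(a)$ are nondecreasing, the target labels $\bar r(v)$ are nonincreasing, and

$$|s-\bar s(a)|\le\nu,\qquad|r-\bar r(v)|\le\nu\tag{7}$$

for every admissible optimal triple with unmarked points. We consider only such triples below.

**Step 2: groups.** The *span* of a set $I$ is $(\min I,\max I]$. Cut the sorted unmarked points on each side greedily into *groups* such that:

- a group has at most $\kappa$ points;
- its span contains at most $\kappa$ data;
- $\lfloor\text{label}/\kappa\rfloor$ is constant on it.

There are $O(n/\kappa)$ groups. On the short side, only $O(k/\kappa)$ groups have labels in any given interval of length $O(k)$.

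Let $N_t(a,v)$ count the data with index at most $t$ and value in $(a,v]$. Then

$$s-r=F_*'(a)+2N_t(a,v).$$

Suppose $a\in I$ and $v\in J$, and put $a_I=\min I$ and $v_J=\max J$. By (7),

$$\big|\bar s(a_I)-\bar r(v_J)-F_*'(a_I)-2N_t(a_I,v_J)\big|\le10\kappa.\tag{8}$$

Call a time satisfying (8) *relevant* for $(I,J)$. Since $N_t$ is nondecreasing, the relevant times form an interval, on which $N_t(a_I,v_J)$ changes by $O(\kappa)$.

As $I$, $J$ and $t$ vary, the last two terms of (8) vary by $O(k)$. So each group on the other side has relevant times with only $O(k/\kappa)$ groups on the short side. Thus $O(kn/\kappa^2)$ pairs of groups have relevant times.

**Step 3: blocks.** Cut $T$ into at most $b$ blocks of at most $b$ times. A group is *clean* in a block if its span contains no datum of that block. There are at most $k$ combinations of a group and a block in which it is not clean. For each, pair all points of the group with all times of the block. This lists at most $k\kappa b=k\ell$ pairs.

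Call a block *slow* for $(I,J)$ if fewer than $\kappa$ of its data lie in $(a_I,v_J]$. Let $c$ be the greatest source. Among the data of the block, let $x$ be the $\kappa$th largest that is at most $c$, and let $y$ be the $\kappa$th smallest that exceeds $c$. Use $-\infty$ or $+\infty$ if these do not exist.

If the block is slow for $(I,J)$, then $I\cup J\subset[x,y]$. The interval $(x,y)$ contains fewer than $2\kappa$ data of the block. Apply Lemma 2.3 to the block and this interval, and pair the resulting times with the whole short side. Over all blocks this lists $O(b\kappa k)=O(k\ell)$ pairs. It takes care of the slow blocks for all $(I,J)$ at once.

**Step 4: cells.** The relevant interval of $(I,J)$ meets only $O(1)$ blocks that are not slow. We can find them by inspecting all blocks for all pairs of groups, in time $\tilde O(bn^2/\kappa^2)=\tilde O(\nu^{41})$.

Take such a block, beginning after time $\tau$, in which $I$ and $J$ are clean. On $I$ and $J$ the function $F_t-F_\tau$ is affine, with integer right derivatives $\alpha_t$ and $\beta_t$ respectively. Moreover,

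$$\beta_t-\alpha_t=2\big(N_t(a_I,v_J)-N_\tau(a_I,v_J)\big).$$

Among the relevant times in the block with the same value of $\beta_t-\alpha_t$, keep one with the largest $\alpha_t$. As in Lemma 2.3, it is at least as good as the others for all $a\in I$ and $v\in J$. This leaves $O(\kappa)$ times.

Absorb $F_\tau(a)$ into the weights and drop $-F_\tau(v)$. The costs then have the form in Definition 4.1. Set

$$\hat s(a)=\bar s(a)-F_*'(a)+F_\tau'(a),\qquad\hat r(v)=\bar r(v)+F_\tau'(v).$$

These labels vary by $O(\kappa)$ on a group, and (7) becomes (5).

It remains to check the range of slopes. Let $S$ and $S'$ be the least and greatest slopes for $(I,J)$. If $S>\bar\sigma$, there is no admissible triple and we discard the pair. Otherwise call the pair *wide* if $S'+b>(1+1/\kappa)(S+b)$.

Number the source groups downward and the target groups upward. When both numbers increase by one, every difference $v-a$ exceeds all the previous ones. So the intervals $[S,S']$ along such a diagonal are disjoint, and the diagonal contains $O(\kappa\log n)$ wide pairs. There are $O(n/\kappa)$ diagonals. For each wide pair, list all its targets with all its remaining times. This costs $\tilde O(n\kappa^2)=\tilde O(\ell^2)$ in total.

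Every other pair gives $O(1)$ cells, each set up in time $\tilde O(b)$. Any admissible optimal triple not handled earlier yields a good triple, of the same cost and target, in one of them. Lemma 4.3 completes the cover at total cost

$$\tilde O\Big(\frac{kn}{\kappa^2}\cdot\frac{\kappa^2}{\nu}\Big)=\tilde O(k\ell).\qquad\square$$

### 4.3. Proof of Lemma 4.3

Suppose that more than $\nu$ times share a value of $\alpha_t$. Within this class, the best time for a target $v$ minimizes $C_t-\beta_tv$ and does not depend on the source. List that pair $(t,v)$ for each $v$, using the lower envelope of these lines.

Likewise, when more than $\nu$ times share a value of $\beta_t$, list for each source $a$ the time in the class that minimizes $C_t+\alpha_ta$. There are $O(\kappa/\nu)$ classes, so this costs $\tilde O(\kappa^2/\nu)$. Remove all times in these classes.

For $\rho\in\nu\mathbb Z$ and $s\in\mathbb Z$, put

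$$J_\rho=\{v:\rho\le\hat r(v)<\rho+\nu\},\qquad I_s=\{a:|\hat s(a)-s|\le3\nu\}.$$

An *entry* is a pair $(t,\rho)$ such that $J_\rho\ne\emptyset$ and $\rho+\beta_t$ is within $2\nu$ of $[S,S+(S+b)/\kappa]$. There are $O(\kappa^2/\nu)$ entries. By (5), a good triple with $v\in J_\rho$ satisfies

$$|\sigma-(\rho+\beta_t)|\le2\nu,\qquad a\in I_{\rho+x_t}.\tag{9}$$

In particular, $(t,\rho)$ is an entry.

If $S\le b$, call every entry *live*. In this case each time has $O(1)$ entries.

If $S>b$, then $\nu<S/\kappa$, so $\rho+\beta_t$ lies in the interval $\Sigma$ of Lemma 4.4. For each entry compute

$$Z_t(\rho)=X(\rho+x_t)+C_t+g(\rho+\beta_t),\qquad X(s)=\min_{a\in I}\{A(a)-sa\}.$$

Each value takes one search in a convex hull. Call $(t,\rho)$ *live* if $Z_t(\rho)$ is within $2\nu^2\max_\Sigma g''$ of the least value among the entries with the same $\rho$.

We claim that the entry of a good triple $(a,t,v)$ is live. For any entry $(t',\rho)$, inequality (3) gives

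$$c(a,t,v)\le\min_{a'\in I}c(a',t',v)\le Z_{t'}(\rho)+\rho v.$$

On the other hand, put $y=\rho+\beta_t$ and use $a$ in the definition of $X$. The equality case of (3) gives

$$Z_t(\rho)+\rho v\le c(a,t,v)+g(y)-g(\sigma)-g'(\sigma)(y-\sigma).$$

By (9), the last three terms sum to at most $2\nu^2\max_\Sigma g''$. This proves the claim.

For each live entry $(t,\rho)$, pair $t$ with every point of the smaller of $I_{\rho+x_t}$ and $J_\rho$. By (9), this covers the remaining good triples. The number of pairs listed is $\sum_{h=1}^{\kappa}e_h$, where $e_h$ counts the live entries for which both sets have at least $h$ points.

We have $\sum_\rho|J_\rho|\le\kappa$ and $\sum_s|I_s|\le7\nu\kappa$. Also, $O(\kappa/\nu)$ sets $J_\rho$ and $O(\kappa)$ sets $I_s$ are nonempty. So the entries counted by $e_h$ use at most $K_h$ values of $\rho$ and at most $7\nu K_h$ values of $\rho+x_t$, where $K_h=O(\kappa/h)$.

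If $S>b$, Lemma 4.4 applies, with $-Y(\rho)$ the least value of $Z_t(\rho)$. It gives $e_h=\tilde O(K_h\kappa/\nu)$.

If $S\le b$, then $e_h=O(\kappa)$. Also $e_h\le7\nu K_h^2$, because $\rho$ and $\rho+x_t$ determine $t$. The geometric mean of these two bounds is $O(K_h\sqrt{\nu\kappa})=O(K_h\kappa/\nu)$.

In both cases, summing over $h$ gives $\tilde O(\kappa^2/\nu)$. □

### 4.4. Proof of Lemma 4.4

Since $\rho$ and $\rho+x_t$ determine $t$, we have $|\mathcal E|\le7\nu K^2$. This suffices if $K\le\kappa/\nu^2$. So assume $K>\kappa/\nu^2$, write $|\mathcal E|=DK\kappa/\nu$, and assume $D\ge6$.

A *rectangle* is a quadruple $(t,t',\rho,\rho')$ whose four pairs belong to $\mathcal E$, with

$$\Delta=\beta_{t'}-\beta_t\ge\kappa/\nu^2,\qquad L=\rho'-\rho\ge\nu^2.$$

We count rectangles in two ways.

**Lower bound.** Call two times *far* if $|\beta_t-\beta_{t'}|\ge\kappa/\nu^2$. Each time is far from all but at most $3\kappa/\nu$ times. Let $d_\rho$ be the number of times paired with $\rho$. Let $c_{tt'}$ be the number of values of $\rho$ paired with both $t$ and $t'$. Summing over ordered far pairs and using Cauchy–Schwarz,

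$$\sum c_{tt'}\ge\sum_\rho d_\rho\Big(d_\rho-\frac{3\kappa}{\nu}\Big)\ge\frac{D^2K\kappa^2}{2\nu^2}.$$

There are $O(\kappa^2)$ far pairs. So the average of $c_{tt'}$ is $\Omega(K/\nu^2)=\Omega(\nu^8)$, which is much larger than $\nu$. Fewer than $2\nu$ multiples of $\nu$ lie at distance less than $\nu^2$ from a given one. A second use of Cauchy–Schwarz shows that the number of rectangles is at least

$$\frac14\sum c_{tt'}(c_{tt'}-2\nu)=\Omega\Big(\frac{D^4K^2\kappa^2}{\nu^4}\Big).\tag{10}$$

**Upper bound.** Give a rectangle the *key* $(s,s',L)$, where $s=\rho+x_t$ and $s'=\rho+x_{t'}$. Put $y=\rho+\beta_t$. Take the alternating sum of the expression in (6) over the four corners. The terms $Y$ and $C$ cancel, and the terms $X$ give

$$X(s)-X(s')-X(s+L)+X(s'+L),$$

which depends only on the key. Hence, for a fixed key, the number

$$H(y,\Delta)=\int_0^L\!\!\int_0^\Delta g''(y+\xi+\eta)\,d\xi\,d\eta$$

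lies in a fixed interval of length $O(\nu^2g''(S))$. All arguments of $g''$ lie in $\Sigma$, so (4) gives

$$H=L\Delta\,g''(S)\big(1+O(1/\kappa)\big),\qquad-\partial_yH=\Omega\big(L\Delta\,g''(S)/S\big).$$

Let $\Delta_0$ be the least value of $\Delta$ that occurs with this key. The first estimate confines $\Delta$ to an interval of length $O(\Delta_0/\kappa+\nu^2/L)$. Since $\Delta$ is an integer and $L\ge\nu^2$, it takes $O(1+\Delta_0/\kappa)$ values.

For each of these, the second estimate confines the integer $y$ to an interval of length $O(\nu^2S/(L\Delta))$. Now $S=O(n)$, $L=O(\kappa)$ and $\Delta=O(n/\kappa)$. So there are $O(\nu^2n/(L\Delta_0))$ choices of $y$. As $\Delta_0\ge\kappa/\nu^2$, the key allows

$$O\Big(\frac{\nu^2n}{L}\Big(\frac1{\Delta_0}+\frac1\kappa\Big)\Big)=O\Big(\frac{\nu^4n}{L\kappa}\Big)$$

values of $y$ in all.

The key and $y$ determine $\alpha_t=y-s$, which leaves at most $\nu$ choices of $t$. Then $\rho=s-x_t$ and $\rho'=\rho+L$ are determined, and so is $t'$, through $x_{t'}=s'-\rho$.

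There are $O(\nu^2K^2)$ choices of $(s,s')$. The sum of $1/L$ over the possible multiples $L$ of $\nu$ is $O(\nu^{-1}\log n)$. The number of rectangles is therefore

$$O\Big(\frac{K^2\nu^6\,n\log n}{\kappa}\Big).\tag{11}$$

Comparing (10) and (11) gives $D^4=O(\nu^{10}n\kappa^{-3}\log n)=O(\log n)$. □

This completes the proof of Theorem 4.1.

## 5. Global minimizers for all $\lambda$

There are finitely many chains, so $\min G_p$ is a concave piecewise linear function of $\lambda$.

**Theorem 5.1.** *Fix $0<p<1$. If this function has $B$ linear pieces on $(0,\infty)$, then its breakpoints and a global minimizer on each piece can be found in $\tilde O(Bm^{2-1/26})$ operations.*

*Proof.* We use the method of Eisner and Severance [7]. For large $\lambda$, the minimizer is $f$. For small $\lambda$, it is a median constant if the boundary is free, and the best signal with at most one jump if the boundary is fixed.

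Given two supporting lines, apply Theorem 4.1 at their intersection. Either this confirms a breakpoint, or it gives a new supporting line of intermediate slope, and we recurse on both sides. Each piece and each breakpoint accounts for $O(1)$ calls. □

## 6. An obstacle to near-linear time

A *convolution test* of length $h$ consists of integer sequences $(A_i)_{0\le i<h}$, $(B_j)_{0\le j<h}$ and $(C_k)_{0\le k\le2h-2}$. Its *value* is $\min_{i,j}(A_i+B_j+C_{i+j})$. Finding the sign of this value is the standard decision form of $(\min,+)$-convolution [5].

**Theorem 6.1.** *Fix $0<p<1$. Given $H$ tests of length $h$ with entries in $[-W,W]$, $W\ge1$, one can construct in $O(m)$ operations an instance of (1) with free boundary and*

$$m=O(Hh+h^3W).$$

*Any global minimizer of this instance reveals the least value among the tests. If positive integer weights are allowed in the fidelity term, $O(Hh)$ samples suffice.*

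For example, a test of length $M$ with $W\le M$ splits into $O(M^{3/2})$ tests of length about $M^{1/4}$. So an $O(m^\gamma)$ algorithm for (1) would solve it in time $O(M^{7\gamma/4})$. An $m^{1+o(1)}$ algorithm would also find the least value among $h^2W$ tests, for $W=h^{O(1)}$, at a cost of $h^{1+o(1)}$ per test.

*Proof.* **Construction.** Put $\Pi=6h+1$, $N=H\Pi$ and $\delta=1/(1000W)$. Let $Q$ be a sufficiently large integer multiple of $N+h^3\lceil W\rceil$, the multiple depending only on $p$. Set $D=(1-p)Q$ and $\lambda=pD^{p-1}/Q$. Then

$$\phi(D)=DQ/p,\qquad\phi'(D)=Q,\qquad\phi''(D)=-1.$$

Number the tests $w=0,\dots,H-1$. Entry $i$ of test $w$ has *position* $w\Pi+3i$, for $0\le i<h$. Let $\tilde C_t$ equal $C_k$ of test $w$ when $t=2w\Pi+3k$, and let it be zero for other $t$. The *knots* are the half-integers $(w+\frac12)\Pi$ with $-H\le w<H$.

The signal has three parts. The *left part* consists of:

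- the integers $-N,\dots,N$, where the two neighbors of each position are moved toward it by $\theta=\delta(20W-A_i)$, with $A_i$ the entry at that position;
- $\Pi$ copies of each knot;
- $\lceil Q/p\rceil+Q+4N$ copies of $-N$, and $\lceil Q/p\rceil$ copies of $N$.

The *right part* is built in the same way from the $B_j$, with the last two multiplicities exchanged, and is then translated by $D$.

The *middle part* lists $8N$ numbers $D/2+y$ in increasing order. Here $y$ runs over $2\Pi$ copies of each knot and over the numbers

$$y_j=\tfrac12\Big(j+\tfrac12+2\delta(\tilde C_{j+1}-\tilde C_j)\Big),\qquad-2N\le j<2N.$$

The total length is $O(Q)$.

**A minimizer has one jump.** A step from $0$ to $D$ has energy $\phi(D)+O(NQ)$. Let $u$ be a minimizer. Let $e$ be the sum of $\min|u_i|$ over the left part and $\min|u_i-D|$ over the right part.

Each of these parts has at least $2Q/p$ samples. So the fidelity of $u$ is at least $2eQ/p-O(NQ)$. Its jumps have total size at least $D-e$, and so cost at least $\phi(D)-eQ/p$. Hence $e=O(N)$.

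By Lemma 2.2, every jump has size $\Omega(D)$. If there were two or more, (2) would add $\Omega(Q^2)$ to this lower bound for the energy, which is impossible when $Q/N$ is large.

Thus $u$ has two levels, $\xi$ and $D+\zeta$. By Lemma 2.1, they are values in the left and right parts respectively. Since the middle part is sorted, the best place for the jump fits every sample by the nearer level.

**The energy of two levels.** Let $K(\xi)=\Pi\sum_x|\xi-x|$, summed over the knots. Up to an additive constant, the left fidelity is

$$\xi^2+\alpha(\xi)+K(\xi)+(Q+4N)\xi.$$

Here $\alpha$ is $\{\xi\}(1-\{\xi\})$, with $\{\xi\}$ the fractional part, plus the effect of moving the neighbors of the positions. Moving one pair of neighbors changes the sum by $-2\theta$ between their new locations, and by zero outside their old locations. Therefore

$$\alpha=-40\delta W+2\delta A_i\ \text{ at a position},\qquad\alpha\ge-22\delta W\ \text{ at every other left value}.$$

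For the second bound, note that $\alpha=-\theta-\theta^2$ at a moved point. The right fidelity is $\zeta^2+\beta(\zeta)+K(\zeta)-(Q+4N)\zeta$, with the same bounds for $\beta$.

A middle sample $D/2+y$ costs $(D+\zeta-\xi)/2-|y-(\xi+\zeta)/2|$. Up to a constant, these costs sum to

$$4N(\zeta-\xi)-\tfrac12(\xi+\zeta)^2+\gamma(\xi+\zeta)-2K\big(\tfrac{\xi+\zeta}2\big),$$

where

$$\gamma(z)=\min_{t\in\mathbb Z,\ |t|\le2N}\big\{\tfrac12(z-t)^2+2\delta\tilde C_t\big\}.$$

This follows because $\sum_{j<t}2y_j=t^2/2+2\delta\tilde C_t$ up to a constant. We have $\gamma\ge-2\delta W$, and $\gamma(t)=2\delta\tilde C_t$ at integers $|t|\le2N$.

Finally, the jump costs $\phi(D)+Q(\zeta-\xi)-\frac12(\zeta-\xi)^2+R$, with $|R|=O(|\zeta-\xi|^3/Q)$.

The displayed linear and quadratic terms cancel. Up to a constant, the energy is

$$\alpha(\xi)+\beta(\zeta)+\gamma(\xi+\zeta)+U+R,\qquad U=K(\xi)+K(\zeta)-2K\big(\tfrac{\xi+\zeta}2\big).\tag{12}$$

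A knot $x$ between $\xi$ and $\zeta$ contributes $2\Pi\min\{|\xi-x|,|\zeta-x|\}$ to $U$. Other knots contribute zero. So $U\ge0$ always, $U=0$ for positions in the same test, and $U\ge\Pi$ for positions in different tests.

On $[-N,N]$ we have $K(\xi)=\xi^2-\operatorname{dist}(\xi,\Pi\mathbb Z)^2$ up to a constant. Hence $U\ge\frac12(\xi-\zeta)^2-\frac12\Pi^2$. By the choice of $Q$, it follows that $U+R\ge1$ when $|\xi-\zeta|\ge2\Pi$, and that $|R|\le\delta/2$ otherwise.

For positions $i,j$ in the same test, (12) therefore equals

$$-80\delta W+2\delta(A_i+B_j+C_{i+j})$$

up to an error of $\delta/2$. This is at most $-73\delta W$. Every other choice of levels gives at least $-67\delta W$. So the levels of a minimizer identify a test and indices $i,j$ with the least sum.

Every minimizer is constant on the left part and on the right part. Thus each of the four long runs of equal data may be replaced by one weighted sample, leaving $O(N)$ samples. □

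## 7. Summary

For each fixed $0<p<1$, the one-dimensional $L^1pTV$ problem can be solved globally in $\tilde O(m^{2-1/26})$ real operations, for arbitrary data and either boundary condition. Global minimizers for all $\lambda$ can be listed at this cost per linear piece of the optimal value.

Lemma 4.4 uses both the equal weights in (1) and the varying curvature of the penalty. With integer weights, the problem already contains a convolution test of comparable length. With equal weights, it contains a batch of shorter tests.

Theorem 6.1 is a reduction and not an unconditional lower bound. We have not determined the best exponent, and we make no claim that the algorithm is faster than dynamic programming at practical signal lengths.
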